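# ON THE CONVERGENCE OF THE RESTARTED LANCZOS ITERATION WITHOUT A SPECTRAL GAP

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $A$ be a bounded self-adjoint operator on a real Hilbert space, $x_0$ a non-null vector, and $s\ge2$ a fixed integer. Given $x_n$, minimize the Rayleigh quotient $\mu(x)=(x,Ax)/(x,x)$ over the span of $x_n,Ax_n,\dots,A^{s-1}x_n$, and let $x_{n+1}$ be the minimizer for which $x_{n+1}-x_n$ is orthogonal to $x_n$. This is the restarted Lanczos iteration. Karush [5, Theorem 2] proved that in finite dimensions $x_n$ converges to a minimum characteristic vector of the invariant subspace generated by $x_0$. The harder half of his theorem is the convergence of the lengths $|x_n|$, which means that the squared tangents of the angles between successive iterates have a finite sum. His proof of it depends on the gap between the two least characteristic values.

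We shall assume neither finite dimension nor a gap, nor even that a characteristic vector exists. Let $\sigma$ be the spectral measure of $x_0$, let $\lambda_*$ be the least point of its support, and let $y$ be the projection of $x_0$ on the null space of $A-\lambda_*$. We show that $x_n$ converges exactly when $y\neq0$, and that the limit then has length at most $|x_0|^2/|y|$. The lengths converge even when $y=0$, provided $\sigma$ is not concentrated on a set of logarithmic capacity zero.

Whenever the lengths converge and $\lambda_*$ is not isolated in the support, we also determine the rate of the individual iteration. Its errors follow those of $e^{-\theta(A-\lambda_*)}x_0$ at time $\theta\sim\tau n$, for a constant $\tau>0$. If the support is an interval of length $\ell$, then $\tau$ lies between $2(s-1)^2/\ell$ and $4(s-1)^2/\ell$.

Some hypothesis is needed for these conclusions. For each $s\ge3$ we construct a compact operator and an initial vector for which the lengths diverge, while $\mu(x_n)$ converges geometrically to a non-isolated $\lambda_*$. Whether the lengths can diverge for $s=2$ is not settled here. The results are collected in Theorem 4 of §7.

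The method was carried over to Hilbert space by Karush himself [6], and Kolomý [8] treated related iterations for an extreme characteristic value which need not be isolated. No priority is claimed here for convergence of the Rayleigh quotients or for convergence in direction. Estimates of the rate are given by Knyazev [7] and, in unimprovable form, by Bondarenko and Zhuk [2]. The closest asymptotic work is that of Zhuk [13], who proved that the iteration parameters have limits along even and odd steps. To our knowledge the sharp and asymptotic results of [2] and [13] concern an isolated least characteristic value. In the different problem of minimizing a quadratic functional without a gap, Velikanov and Yarotsky [12] give the exact worst-case order of steepest descent under power-law conditions.

Lemmas 3 and 7 below adapt the monotonicity arguments of Akaike [1] and Forsythe [4] for linear equations; see [3] for the present state of that subject. For the Rayleigh quotient the monotonicity is imperfect, and the defect is governed by the growth of $|x_n|$. Theorem 1 shows how this defect can be controlled without a gap.

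**2. One step of the iteration.** Put $m=s-1$, and let $S$ be the support of $\sigma$, where $(x_0,f(A)x_0)=\int f\,d\sigma$. We restrict $A$ to the closed invariant subspace generated by $x_0$, on which it is equivalent to multiplication by $\lambda$ in $L^2(\sigma)$. If $S$ has at most $s$ points, then

$$x_n=\frac{|x_0|^2}{|y|^2}\,y\qquad(n\ge1).\tag{1}$$

We therefore suppose that $S$ has more than $s$ points. The iteration is unchanged by a shift or a positive scaling of $A$, so in §§2–5 we take

$$\min S=0,\qquad \max S=1 .$$

Let $x,Ax,\dots,A^sx$ be independent. Let $\mathcal K$ be the span of $x,\dots,A^mx$, and let $B$ be the compression of $A$ to $\mathcal K$. There is a unique monic polynomial $p$ of degree $s$ with $p(A)x\perp\mathcal K$, and it minimizes $|P(A)x|$ among monic $P$ of that degree. Its roots

$$\nu<\rho_1<\dots<\rho_m$$

lie in $[0,1]$ and are the characteristic values of $B$. Each characteristic vector of $B$ has a non-null projection on $x$ [5, Lemma 3]. Note that $f(A)x=f(B)x$ for polynomials of degree at most $m$.

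Write $x'$ for the successor of $x$, and put

$$q(\lambda)=\prod_{j=1}^m(\lambda-\rho_j),\qquad u=(A-\mu(x))x,\qquad \delta=\mu(x)-\nu,$$

$$t=\frac{|u|}{|x|},\qquad b=\frac{|p(A)x|}{|u|},\qquad c=\frac{|x'-x|^2}{|x|^2}.$$

LEMMA 1. *We have*

$$x'=(1+c)\frac{q(A)x}{q(\nu)},\qquad |x'|^2=(1+c)|x|^2,\tag{2}$$

$$t^2\le\delta\le t\sqrt c,\qquad (\rho_1-\nu)\frac{c}{1+c}\le\delta .\tag{3}$$

*Proof.* The second relation in (2) follows from $x'-x\perp x$. The vector $q(B)x/q(\nu)$ is the projection of $x$ on the line through $x'$. Since $(x,x')=|x|^2$, this projection is also $x'/(1+c)$. This proves (2), which is the familiar description of a restart by exact shifts [10].

Next, $\delta|x|^2=(x,(B-\nu)x)$. As $0\le B-\nu\le1$, this is at least $|(B-\nu)x|^2\ge t^2|x|^2$. It is also at least $\rho_1-\nu$ times the squared length of the part of $x$ orthogonal to $x'$, and that squared length is $|x|^2c/(1+c)$. Finally, $(Ax,x')=\nu|x|^2$ gives $(u,x'-x)=-\delta|x|^2$, so $\delta\le t\sqrt c$.

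The next lemma supplies a substitute for the gap.

LEMMA 2. *We have $b\le1$ and $b^2\le m^2\rho_1$.*

*Proof.* By the minimum property of $p$, we have $|p(A)x|\le|A^mu|\le|u|$.

Now put $W(\lambda)=(\lambda-a)\prod_{j\ge2}(\lambda-\rho_j)$ and $w=W(A)x=W(B)x$. The number $(w,x)$ is a combination of $W(\nu)$ and $W(\rho_1)$ with fixed positive coefficients. It has opposite signs for $a=\nu$ and $a=\rho_1$, so we may choose $a$ between these values with $w\perp x$. Since $|W'|\le m$ on $[0,1]$,

$$|w|\le|w-W(\mu(x))x|\le m|u| .$$

The vector $w$ lies in the span of the first two characteristic vectors of $B$, and $\lambda W(\lambda)$ is monic of degree $s$. Hence

$$|p(A)x|^2\le|Aw|^2\le(w,Aw)\le\rho_1|w|^2\le m^2\rho_1|u|^2 .$$

**3. Successive steps.** We attach the subscript $n$ to the quantities belonging to $x_n$, and write $\mu_n=\mu(x_n)$. Thus $\nu_n=\mu_{n+1}$ and $\delta_n=\mu_n-\mu_{n+1}$. Define multiples $v_n$ of $x_n$ by

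$$v_0=x_0,\qquad v_{n+1}=q_n(A)v_n ,$$

and take the residuals in this scale:

$$u_n=(A-\mu_n)v_n,\qquad \tilde u_n=(A-\mu_{n+1})v_n=u_n+\delta_nv_n .$$

Then $u_{n+1}=p_n(A)v_n$ and $b_n=|u_{n+1}|/|u_n|$. Also $u_n\perp v_n$, and by (3),

$$\delta_n|v_n|\le\sqrt{c_n}\,|u_n| .\tag{4}$$

LEMMA 3. *For every $n$ the vectors $x_n,\dots,A^sx_n$ are independent, and*

$$(u_{n+2},\tilde u_n)=|u_{n+1}|^2,\qquad b_n^2\le(1+c_n)\,b_{n+1}^2 .\tag{5}$$

*Proof.* Suppose the independence holds at step $n$. For any monic $P$ of degree $s$, the degree of $P-p_n$ is at most $m$. Therefore

$$(P(A)v_{n+1},\tilde u_n)=(u_{n+1},P(A)v_n)=|u_{n+1}|^2>0 .$$

So no such $P$ annihilates $v_{n+1}$, and the independence holds at step $n+1$. The choice $P=p_{n+1}$ gives the identity in (5). The inequality follows by Schwarz's inequality, since $|\tilde u_n|^2\le(1+c_n)|u_n|^2$ by (4).

LEMMA 4. *The sequence $\mu_n$ decreases to $0$.*

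*Proof.* By (3) it decreases to some $\bar\mu\ge0$, and $t_n\to0$. Suppose $\bar\mu>0$. We have $q_n(\lambda)/q_n(\mu_{n+1})\ge1$ for $\lambda\le\mu_{n+1}$. By (2), the mass which the spectral measure of $x_n/|x_n|$ gives to $[0,\bar\mu/2]$ is then non-decreasing. It is positive for $n=0$. Since $t_n^2$ is at least $(\bar\mu/2)^2$ times this mass, we have a contradiction.

For later use we write (2) in the form

$$x_n=a_nQ_n(A)x_0,\qquad Q_n(\lambda)=\prod_{i<n}\prod_{j=1}^m\Bigl(1-\frac{\lambda}{\rho_{i,j}}\Bigr),\tag{6}$$

where $a_0=1$ and

$$\frac{a_{n+1}}{a_n}=(1+c_n)\frac{q_n(0)}{q_n(\mu_{n+1})}\ \ge\ \frac{|x_{n+1}|^2}{|x_n|^2}.\tag{7}$$

**4. Convergence in length.** The lengths $|x_n|$ increase. By (2) they converge if and only if $\sum c_n<\infty$.

THEOREM 1. *The following conditions are equivalent:*

(i) *the lengths $|x_n|$ converge;*

(ii) *$b_n$ tends to a positive limit;*

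(iii) *$b_N^2>2m^2\mu_N$ for some $N$.*

*When they hold, the number $\gamma=\inf_n\rho_{n,1}$ is positive, and for $N$ as in* (iii),

$$\lim_{n\to\infty}|x_n|^2\le\frac{b_N^2}{b_N^2-2m^2\mu_N}\,|x_N|^2 .\tag{8}$$

*Proof.* By (2) and (5), the positive sequence $b_n|x_n|$ is non-decreasing. Since $b_n\le1$, (i) implies (ii). By Lemma 4, (ii) implies (iii).

Assume (iii), and put

$$\beta_n=b_N^2-2m^2\mu_N+2m^2\mu_n .$$

Then $\beta_N=b_N^2$ and $\beta_n>2m^2\mu_n$. Suppose that $b_n^2\ge\beta_n$ for some $n\ge N$. By Lemma 2,

$$\rho_{n,1}-\mu_{n+1}\ge\frac{\beta_n}{m^2}-\frac{\beta_n}{2m^2}=\frac{\beta_n}{2m^2}.$$

The last inequality of (3) now yields

$$\frac1{1+c_n}\ge1-\frac{2m^2\delta_n}{\beta_n}=\frac{\beta_{n+1}}{\beta_n}.\tag{9}$$

From (5) we obtain $b_{n+1}^2\ge\beta_{n+1}$. By induction (9) holds for all $n\ge N$. Multiplying these inequalities gives (8), and hence (i). Finally, $\gamma>0$ follows from (ii) and Lemma 2.

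We give two sufficient conditions for (i).

LEMMA 5. *If $y\ne0$, then $a_n$ increases to a finite limit $a_\infty$, and $x_n$ converges to $x_\infty=a_\infty y$. Moreover,*

$$a_na_\infty|y|^2\le|x_n|^2\qquad(n=0,1,2,\dots).\tag{10}$$

*Proof.* The projection of $x_n$ on the null space of $A$ is $a_ny$. By (7),

$$|x_n|\ge a_n|y|\ge\frac{|x_n|^2}{|x_0|^2}\,|y| .$$

Thus $|x_n|$ and $a_n$ are bounded, and Theorem 1 applies. On $(0,\gamma]$ we have $0\le Q_n(\lambda)\le(1-\lambda)^n$. The spectral component of $x_n$ in this interval therefore tends to zero, by dominated convergence. The component in $(\gamma,1]$ has squared length at most $\mu_n|x_n|^2/\gamma$, which also tends to zero. Hence $x_n\to a_\infty y$. By (7) again, $a_\infty/a_n\ge a_\infty^2|y|^2/|x_n|^2$, which is (10).

LEMMA 6. *If the lengths diverge, then $\sigma$ is concentrated on a Borel set of logarithmic capacity zero.*

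*Proof.* By Theorem 1 we have $b_n^2\le2m^2\mu_n\to0$, so $|u_n|^{1/n}\to0$. Now $u_n=P_n(A)x_0$, where $P_n$ is monic of degree $nm+1$ with all roots in $[0,1]$. What follows is a standard argument from the theory of orthogonal polynomials (compare [11, Chapter 1]).

For every integer $K$ the series $\sum_nK^{2n}\int P_n^2\,d\sigma$ converges. Hence $\sigma$ is concentrated on the Borel set

$$F=\{\lambda\in[0,1]:|P_n(\lambda)|^{1/n}\to0\}.$$

Suppose that a compact subset of $F$ has positive capacity. By Frostman's theorem [9, §3.3], its equilibrium probability measure $\omega$ satisfies $\int\log|\lambda-\rho|\,d\omega(\lambda)\ge-C$ for all $\rho$, with a finite constant $C$. The integrals $\int-n^{-1}\log|P_n|\,d\omega$ are then bounded. But their integrands are non-negative and tend to infinity on $F$. This contradicts Fatou's lemma.

**5. Rate of convergence.** Throughout this section *we assume that the lengths converge and that $0$ is not an isolated point of $S$.* We now write $b$ for $\lim b_n$, and $T_m$ for the Chebyshev polynomial of degree $m$.

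LEMMA 7. *The polynomials $q_nq_{n+1}$ converge to a monic polynomial $R$ of degree $2m$. We have $R(0)=b^2$, and $|R|\le b^2$ at every non-isolated point of $S$. Furthermore,*

$$R(z)\ge b^2\,T_m(1-2z)^2\qquad(z<0).\tag{11}$$

*Proof.* Fix $z<0$, and put

$$G=(A-z)^{-1},\qquad E_n=(u_n,Gu_n),\qquad \kappa_n=\frac{E_{n+1}}{E_n\,p_n(z)^2}.$$

The operator $G$ is bounded above and below by positive constants. If $P$ has degree at most $s$, then $(P(\lambda)-P(z))/(\lambda-z)$ has degree at most $m$. Consequently $(u_{n+1},GP(A)v_n)=P(z)(u_{n+1},Gv_n)$. Comparing with the case $P=p_n$, we find

$$(u_{n+1},GP(A)v_n)=\frac{P(z)}{p_n(z)}E_{n+1}.\tag{12}$$

First take $P=(\lambda-\mu_n)T_m(1-2\lambda)$. Since $|T_m(1-2\lambda)|\le1$ on $S$, the left side of (12) is at most $(E_{n+1}E_n)^{1/2}$ in absolute value. Hence

$$\kappa_n\le P(z)^{-2}\le z^{-2}\,T_m(1-2z)^{-2}.\tag{13}$$

Next take $P=p_{n+1}$. The left side of (12) is then $(u_{n+2},G\tilde u_n)$. From $u_n\perp v_n$ we get $E_n=(z-\mu_n)(u_n,Gv_n)$, so $(u_n,Gv_n)<0$. By (4), therefore,

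$$(\tilde u_n,G\tilde u_n)\le E_n+\delta_n^2(v_n,Gv_n)\le(1+Kc_n)E_n,$$

where $K$ depends only on $z$. Schwarz's inequality in (12) now gives

$$\kappa_n\le(1+Kc_n)\kappa_{n+1}.$$

Thus $\kappa_n\prod_{i<n}(1+Kc_i)$ is non-decreasing. It is bounded, by (13) and the convergence of $\sum c_n$. So $\kappa_n$ has a finite positive limit $\kappa$.

By (4) and (5),

$$\frac{(u_{n+2},u_n)}{|u_{n+2}|\,|u_n|}\ge\frac{b_n}{b_{n+1}}-\sqrt{c_n}\longrightarrow1 .$$

The unit vectors along $u_n$ and $u_{n+2}$ thus differ by $o(1)$, and so $E_{n+2}/E_n\to b^4$. It follows that

$$p_n(z)^2p_{n+1}(z)^2=\frac{E_{n+2}}{E_n\kappa_n\kappa_{n+1}}\longrightarrow\frac{b^4}{\kappa^2}.$$

The positive number $q_n(z)q_{n+1}(z)$ therefore tends to $b^2/(\kappa z^2)$. As this holds for every $z<0$, the coefficients of $q_nq_{n+1}$ converge. Inequality (13) gives (11), and in particular $R(0)\ge b^2$.

Suppose finally that $|R|>b^2$ at a non-isolated point of $S$. Then there are a neighborhood $I$ of that point, a number $r>b^2$, and an index $N$ such that $|q_nq_{n+1}|\ge r$ on $I$ for $n\ge N$. The set $S\cap I$ is infinite, and $v_N$ is obtained from $x_0$ by a non-zero polynomial in $A$. Hence $v_N$ has a non-null spectral component in some compact subset of $I\setminus\{0\}$. Since $\mu_n\to0$, it follows that $|u_{N+2k}|$ is at least a positive constant times $r^k$ for large $k$. This contradicts $b_n\to b$. So $|R|\le b^2$ at all non-isolated points, including $0$.

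We compare the iteration with the curve $e^{-\theta A}x_0$, whose errors are

$$M(\theta)=\mu(e^{-\theta A}x_0),\qquad D(\theta)=\frac{|e^{-\theta A}x_0-y|}{|y|}.$$

The second is defined when $y\ne0$.

THEOREM 2. *Under the assumptions of this section, $\mu_{n+1}/\mu_n\to1$. The number $\tau=-R'(0)/(2R(0))$ satisfies $\tau\ge2m^2$, and also $\tau\le4m^2$ if $S=[0,1]$. For each $\varepsilon\in(0,1)$ and all large $n$,*

$$(1-\varepsilon)\,M\bigl((1+\varepsilon)\tau n\bigr)\le\mu_n\le(1+\varepsilon)\,M\bigl((1-\varepsilon)\tau n\bigr),\tag{14}$$

*and, if $y\ne0$,*

$$(1-\varepsilon)\,D\bigl((1+\varepsilon)\tau n\bigr)\le\frac{|x_n-x_\infty|}{|x_\infty|}\le(1+\varepsilon)\,D\bigl((1-\varepsilon)\tau n\bigr).\tag{15}$$

*Proof.* The two sides of (11) agree at $z=0$. Comparing their derivatives there, with $T_m'(1)=m^2$, gives $\tau\ge2m^2$. If $S=[0,1]$, then $|R|\le R(0)$ on $[0,1]$. Markov's inequality $\max|P'|\le2(\deg P)^2\max|P|$ on $[0,1]$ then gives $\tau\le4m^2$.

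By (2), $|v_{n+1}|/|v_n|=|q_n(\mu_{n+1})|(1+c_n)^{-1/2}$. Hence $|v_{n+2}|/|v_n|\to R(0)=b^2$. Also $|u_{n+2}|/|u_n|\to b^2$, so $t_{n+2}/t_n\to1$. Since $\mu_n=\sum_{i\ge n}\delta_i\ge\sum_{i\ge n}t_i^2$, we conclude that

$$t_n^2=o(\mu_n).\tag{16}$$

Because $\gamma>0$, (3) gives $c_n=O(\delta_n)$ and then $\delta_n=O(t_n^2)$. Thus $\mu_{n+1}/\mu_n\to1$.

Put $\tau_n=\sum_{i<n}\sum_j1/\rho_{i,j}$. By Lemma 7, $\tau_{n+2}-\tau_n\to2\tau$, so $\tau_n\sim\tau n$. For $0\le\lambda\le\eta<\gamma$, the quantity $-Q_n'/Q_n$ lies between $\tau_n$ and $\tau_n/(1-\eta/\gamma)$. Write $\theta_\pm=(1\pm\varepsilon)\tau n$, and fix $\eta>0$ so small that, for large $n$,

$$\theta_-\le-\frac{Q_n'(\lambda)}{Q_n(\lambda)}\le\theta_+\qquad(0\le\lambda\le\eta).\tag{17}$$

The spectral measure of $x_n/|x_n|$ has mean $\mu_n$ and variance $t_n^2$. By (16) it gives $(\eta,1]$ a mass $o(\mu_n)$. Therefore

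$$\mu_n\sim\int_{[0,\eta]}\lambda\,Q_n^2\,d\sigma\Big/\int_{[0,\eta]}Q_n^2\,d\sigma .$$

By (17), $Q_n^2e^{2\theta_-\lambda}$ is non-increasing on $[0,\eta]$, and $Q_n^2e^{2\theta_+\lambda}$ is non-decreasing. Multiplying a measure by a positive non-increasing function cannot raise its mean, and multiplying by a non-decreasing one cannot lower it. So the last quotient lies between the means of $e^{-2\theta_+\lambda}d\sigma$ and $e^{-2\theta_-\lambda}d\sigma$ on $[0,\eta]$.

These means are asymptotic to $M(\theta_+)$ and $M(\theta_-)$. Indeed, in the integrals defining $M(\theta)$ the interval $(\eta,1]$ contributes $O(e^{-2\theta\eta})$, whereas $(0,\eta/2]$ contributes at least a positive constant times $e^{-\theta\eta}$. This proves (14).

Now let $y\ne0$, and put $z_n=x_n-a_ny$. Since $\mu_n|x_n|^2\le|z_n|^2$, the interval $(\eta,1]$ can again be discarded:

$$|z_n|^2\sim a_\infty^2\int_{(0,\eta]}Q_n^2\,d\sigma .$$

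By (17), $e^{-\theta_+\lambda}\le Q_n\le e^{-\theta_-\lambda}$ on $[0,\eta]$. The integral defining $D(\theta)^2$ may likewise be restricted to $(0,\eta]$. Finally, (10) says that $a_n(a_\infty-a_n)|y|^2\le|z_n|^2$, so $|x_n-x_\infty|\sim|z_n|$. This proves (15).

**6. An exceptional operator.** In this section $s\ge3$, and we no longer require $\max S=1$. For a measure $\sigma$ with more than $s$ points of support, let $q$ be the polynomial of §2 and put $\Phi\sigma=q^2\sigma$. The spectral measure of $x_n$ is a multiple of $\Phi^n\sigma$. We shall run $\Phi$ backward and pass to a limit, as is usual in shadowing arguments (compare [3]).

Let $k$ be a large integer and $d=2^{-k}$. We use the following conventions, in which all estimates are uniform over the measures considered.

- $\alpha\lesssim\beta$ means $\alpha\le d^{-C}\beta$ for some $C$ independent of $k$, and $\alpha\asymp\beta$ means $\alpha\lesssim\beta\lesssim\alpha$.
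- A quantity is *negligible* if it is $O(d^N)$ for every $N$, and $\alpha\approx\beta$ means that $\alpha/\beta-1$ is negligible.
- All points lie in $[0,s]$. Two points are *separated* if their distance is at least $d/10$.

The reciprocal masses in the next lemma are the counterpart of those in Forsythe's two-cycles [4].

LEMMA 8. *Let $\sigma'$ consist of masses $w_j>0$ at separated nodes $\lambda_0<\dots<\lambda_s$, together with a finitely supported remainder of mass $J$. Suppose that the mean $\nu$ of $\sigma'$ and the support of the remainder lie to the left of $\lambda_1$ and are separated from it. Suppose also that $J/\max_{j\ge1}w_j$ is negligible. Put*

$$\omega(\lambda)=\prod_{j=0}^s(\lambda-\lambda_j),\qquad Y=\sum_{j\ge1}w_j(\lambda_j-\nu).$$

*Then there are points $\rho_j\in(\lambda_j,\lambda_{j+1})$, $1\le j\le m$, and a measure $\sigma$ with the same support as $\sigma'$, with these properties.*

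(i) *$\Phi\sigma$ is a multiple of $\sigma'$, and this remains true when arbitrary masses at the $\rho_j$ are added to $\sigma$.*

(ii) *$\sigma$ consists of a remainder of mass $\lesssim J/Y^2$ and masses at the nodes given by*

$$\tilde w_0\approx\frac{w_0}{Y^2\,\omega'(\lambda_0)^2},\qquad \tilde w_j\approx\frac1{w_j(\lambda_j-\nu)^2\,\omega'(\lambda_j)^2}\quad(j\ge1).$$

(iii) *The $\rho_j$ are the zeros of $\sum_{j\ge1}\pi_j/(\lambda-\lambda_j)$, where $\pi_j\approx w_j(\lambda_j-\nu)(\lambda_j-\lambda_0)$.*

*Proof.* For $1\le j\le m$, the function $\rho\mapsto\int(\lambda-\nu)(\lambda-\rho)^{-1}d\sigma'$ runs from $-\infty$ to $+\infty$ on $(\lambda_j,\lambda_{j+1})$. Let $\rho_j$ be a zero there, and put $q=\prod(\lambda-\rho_j)$. Since also $\int(\lambda-\nu)\,d\sigma'=0$, partial fractions give

$$\int(\lambda-\nu)\frac{P(\lambda)}{q(\lambda)}\,d\sigma'=0\qquad(\deg P\le m).\tag{18}$$

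Thus $(\lambda-\nu)q$ is the monic orthogonal polynomial of degree $s$ for any positive multiple of $q^{-2}\sigma'$, with or without masses at the $\rho_j$. Its least root is $\nu$. So (i) holds for any such multiple.

Let $\omega_+=\omega/(\lambda-\lambda_0)$, and expand

$$\frac{q}{\omega_+}=\sum_{j\ge1}\frac{r_j}{\lambda-\lambda_j},\qquad r_j=\frac{q(\lambda_j)}{\omega_+'(\lambda_j)}.$$

The $r_j$ are positive by interlacing, and their sum is $1$. Put

$$X_j=\frac{w_j(\lambda_j-\nu)(\lambda_j-\lambda_0)}{r_j}\gtrsim w_j,\qquad X=\max_jX_j .$$

In (18) take $P=\omega/((\lambda-\lambda_i)(\lambda-\lambda_j))$ with $1\le i<j\le s$. The nodes contribute $(X_i-X_j)/(\lambda_i-\lambda_j)$. On the support of the remainder, $|q|\gtrsim1$. Hence $|X_i-X_j|\lesssim J$, and so $X_j\approx X$ for every $j$. This gives (iii), with $\pi_j=Xr_j$. Summing over $j$ gives $X\asymp Y$. Moreover,

$$Xq(\lambda_j)\approx w_j(\lambda_j-\nu)\,\omega'(\lambda_j)\quad(j\ge1),$$

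$$Xq(\lambda_0)=\omega'(\lambda_0)\sum_{j\ge1}\frac{\pi_j}{\lambda_0-\lambda_j}\approx-Y\omega'(\lambda_0).$$

Therefore $\sigma=(Xq)^{-2}\sigma'$ satisfies (ii).

We next describe a configuration which four backward steps reproduce at twice the scale. The linear map

$$L(f,a,g)=\Bigl(a,\ \frac{3g-f}2,\ \frac{5g-3f}2\Bigr)$$

has characteristic values $2,1,-\tfrac12$, and it doubles the vector $(\tfrac12,1,\tfrac32)$. Fix a norm on $\mathbb R^3$ in which $\|L\|=2$. Let $\mathcal M=\{1,\dots,m-1\}$; this set is non-empty because $s\ge3$.

Let $\mathcal C_k$ be the class of measures made up of masses $w(\lambda)$ at three points $f<a<g$ and at the points of $\mathcal M$, together with a finitely supported remainder, subject to the following conditions. Here $\Delta=g-f$.

(A) $\|(f,a,g)-d(\tfrac12,1,\tfrac32)\|\le d^{3/2}$.

(B) $w(g)=1$, $\ |w(f)-9|\le d$, and $\bigl|\sum_{j\in\mathcal M}jw(j)-\tfrac32\Delta\bigr|\le d^2$.

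(C) $|\log(w(j)/w(1))|\le d^{1/2}$ for $j\in\mathcal M$.

(D) $|\log w(a)+4^k|\le2^k$, and the remainder lies in $[0,4d/5]$ and has mass at most $w(a)^{3/2}$.

Clearly $\mathcal C_k$ contains a measure with no remainder.

LEMMA 9. *For all large $k$, each member of $\mathcal C_k$ is a multiple of $\Phi^4\sigma_0$ for some $\sigma_0\in\mathcal C_{k-1}$. The support of $\sigma_0$ contains just two additional points, both less than $4d$. Each of $\sigma_0,\Phi\sigma_0,\dots,\Phi^4\sigma_0$ has $s+1$ separated atoms which each carry at least the fraction $\exp(-4^{k+1})$ of its mass.*

*Proof.* Let $\sigma_4\in\mathcal C_k$, and put $\epsilon=w(a)^{1/4}$. This number is negligible. We construct $\sigma_3,\sigma_2,\sigma_1,\sigma_0$ by four applications of Lemma 8, and denote their masses by $W,U,V,Z$ respectively. The separation hypotheses will be evident from (A), (19) and (21).

*First step.* Use the nodes $f,a,g,\mathcal M$, with node polynomial $\omega_1$. By (B), the mean of $\sigma_4$ is

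$$z=f+\tfrac14\Delta+O(d^2).$$

In (iii) the coefficient $\pi_a$ is negligible, while

$$\pi_g=\tfrac34\Delta^2(1+O(d)),\qquad \sum_{j\in\mathcal M}\frac{\pi_j}{j-\lambda}=\tfrac32\Delta\,(1+O(d))\quad(0\le\lambda\le4d).$$

By a change of sign, the unique zero in $(g,1)$ is

$$h=g+\tfrac12\Delta+O(d^2).\tag{19}$$

We have $Y\asymp1$, and (ii) gives

$$W(\lambda)\approx\frac1{w(\lambda)(\lambda-z)^2\omega_1'(\lambda)^2}\qquad(\lambda\in\{a,g\}\cup\mathcal M).\tag{20}$$

Thus $W(a)\asymp\epsilon^{-4}$, and the other masses in (20) are $\asymp1$. We transfer the atom at $f$ to the remainder, whose mass is then $\lesssim1$. Using (i), we add at $h$ a mass $W(h)=H\asymp\epsilon^{-1}$, to be specified below. This defines $\sigma_3$.

In each of the remaining steps, the atom at $a$ carries all but a negligible fraction of the measure to which Lemma 8 is applied. We may therefore replace $\nu$ by $a$ in (ii) and (iii).

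*Second step.* Use the nodes $a,g,h,\mathcal M$, with node polynomial $\omega_2$. The remainder is negligible compared with $H$, and $Y\approx H(h-a)$. We obtain $\sigma_2$ with

$$U(a)\approx\frac{W(a)}{H^2(h-a)^2\omega_2'(a)^2}\asymp\epsilon^{-2},\qquad U(\lambda)\approx\frac1{W(\lambda)(\lambda-a)^2\omega_2'(\lambda)^2}$$

at the other nodes. So $U(h)\asymp\epsilon$, while $U\asymp1$ on $\{g\}\cup\mathcal M$. The remainder is $\lesssim\epsilon^2$.

*Third step.* Use the same nodes. Now $Y\approx\sum_{\lambda\in\{g\}\cup\mathcal M}U(\lambda)(\lambda-a)\asymp1$. We obtain

$$V(a)\approx\frac{U(a)}{Y^2\omega_2'(a)^2}\asymp\epsilon^{-2},\qquad V(\lambda)\approx W(\lambda)\quad(\lambda\in\{g,h\}\cup\mathcal M),$$

with remainder $\lesssim\epsilon^2$. In (iii) the coefficient $\pi_h$ is negligible. For $\lambda\in\{g\}\cup\mathcal M$, (20) gives

$$\pi_\lambda\approx U(\lambda)(\lambda-a)^2\approx w(\lambda)\frac{(\lambda-z)^2(\lambda-f)^2}{(\lambda-h)^2}.$$

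Hence $\pi_g=\tfrac94\Delta^2(1+O(d))$, and again $\sum_{j\in\mathcal M}\pi_j/(j-\lambda)=\tfrac32\Delta(1+O(d))$ for $0\le\lambda\le4d$. The zero in $(h,1)$ is therefore

$$g^+=g+\tfrac32\Delta+O(d^2).\tag{21}$$

The coefficients $\pi_\lambda$ depend on $H$ only by negligible amounts. So does $g^+$, since the derivative of the function in (iii) is $\gtrsim1$ in absolute value on $(h,1)$. We add at $g^+$ a mass $V(g^+)=H'\asymp1$, also to be specified. This defines $\sigma_1$.

*Fourth step.* Use the nodes $a,h,g^+,\mathcal M$, with node polynomial $\omega_3$, and transfer the atom at $g$ to the remainder. The remainder now lies in $[0,8d/5]$. Its mass is $\lesssim1$, which is negligible compared with $V(h)\approx H$. We have $Y\approx H(h-a)$, and we obtain $\sigma_0$ with

$$Z(a)\approx\frac{V(a)}{H^2(h-a)^2\omega_3'(a)^2},\qquad Z(\lambda)\approx\frac1{V(\lambda)(\lambda-a)^2\omega_3'(\lambda)^2}$$

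at the other nodes. In particular $Z(h)\asymp\epsilon$. The remainder is $\lesssim\epsilon^2$.

*Choice of the added masses.* The formulas above show that

$$Z(a)\approx\frac{\Gamma}{(\epsilon H)^4},\qquad Z(g^+)\approx\frac{\Gamma'}{H'},\qquad Z(j)\approx\Gamma_j\quad(j\in\mathcal M),$$

where $\Gamma,\Gamma',\Gamma_j\asymp1$ are the values obtained for $H=\epsilon^{-1}$, $H'=1$. We can therefore choose first $H'\asymp1$ and then $H\asymp\epsilon^{-1}$ so that

$$\sum_{j\in\mathcal M}\frac{jZ(j)}{Z(g^+)}\approx\tfrac32(g^+-a),\qquad \frac{Z(a)}{Z(g^+)}\approx9 .$$

Divide $\sigma_0$ by $Z(g^+)\asymp1$. We check that the result belongs to $\mathcal C_{k-1}$, with $(a,h,g^+)$ in place of $(f,a,g)$ and $2d$ in place of $d$.

Condition (B) has just been arranged. By (19) and (21), $(a,h,g^+)=L(f,a,g)+O(d^2)$. So (A) follows from $2d^{3/2}+O(d^2)\le(2d)^{3/2}$. For $j\in\mathcal M$ we have, before the division,

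$$\frac{Z(j)}{w(j)}\approx\frac{(j-z)^2\omega_1'(j)^2}{(j-a)^2\omega_3'(j)^2}=1+O(d).$$

So (C) follows from $d^{1/2}+O(d)\le(2d)^{1/2}$. The logarithm of the mass at $h$ is $\frac14\log w(a)+O(k)$, which differs from $-4^{k-1}$ by at most $2^{k-2}+O(k)\le2^{k-1}$. That mass is $\asymp\epsilon$, while the remainder is $\lesssim\epsilon^2$. This gives (D).

The two additional points of support are $h$ and $g^+$. In all five measures every node carries a fraction $\gtrsim\epsilon^4$ of the mass, and this proves the last assertion.

THEOREM 3. *For each $s\ge3$ there are a compact operator $A\ge0$ and a vector $x_0$ such that $0$ is a non-isolated point of $S$, $\ \mu_n=O(2^{-n/4})$, and $|x_n|\to\infty$.*

*Proof.* Fix $k_0$ so large that Lemma 9 holds for $k\ge k_0$. For $K>k_0$, start from a member of $\mathcal C_K$ with no remainder, and apply Lemma 9 until a member $\sigma^K$ of $\mathcal C_{k_0}$ is reached. Normalize all measures to have mass one. Along a subsequence, $\sigma^K$ converges weakly to a measure $\sigma$.

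We claim that $\Phi^n\sigma^K\to\Phi^n\sigma$ along this subsequence, for every $n$. Suppose this holds for some $n$. By Lemma 9, for large $K$ the measure $\Phi^n\sigma^K$ has $s+1$ atoms whose masses and mutual distances are bounded below independently of $K$. So $\Phi^n\sigma$ has at least $s+1$ points of support. At such a measure $p$, and hence $q$, depends continuously on the moments, and $q^2$ has a positive integral. The claim follows for $n+1$.

Let $A$ be multiplication by $\lambda$ in $L^2(\sigma)$, and let $x_0=1$. By Lemma 9, the number of atoms of $\sigma^K$ above any $\eta>0$ is bounded independently of $K$. Hence $S$ can accumulate only at $0$, and $A$ is compact.

For $K\ge k_0+i$, the measure $\Phi^{4i}\sigma^K$ is a multiple of a member of $\mathcal C_{k_0+i}$. With $d=2^{-k_0-i}$, it has mean at most $d$ and gives $[d/4,d]$ mass at least $\frac12$. The same is then true of $\Phi^{4i}\sigma$. Thus $0$ is a non-isolated point of $S$, and $\mu_n=O(2^{-n/4})$. If the lengths converged, Theorem 2 would give $\mu_{n+1}/\mu_n\to1$, which is incompatible with this estimate.

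**7. The main theorem.** We now drop the normalization of $A$ and collect the results.

THEOREM 4. *Let $A$ be a bounded self-adjoint operator on a real Hilbert space, and let $s\ge2$. Suppose that the support $S$ of the spectral measure $\sigma$ of $x_0$ has more than $s$ points* (*otherwise* (1) *holds*). *Put $\lambda_*=\min S$ and $\ell=\max S-\lambda_*$, and let $y$ be the projection of $x_0$ on the null space of $A-\lambda_*$. Construct $x_n$ as in §1.*

(a) *The sequence $x_n$ converges in norm if and only if $y\ne0$. Its limit $x_\infty$ is then a positive multiple of $y$, and*

$$|x_\infty|\le\frac{|x_0|^2}{|y|}.$$

*No smaller bound in terms of $|x_0|$ and $|y|$ is valid.*

(b) *The lengths $|x_n|$ converge if $y\neq0$, or if $\sigma$ is not concentrated on a Borel set of logarithmic capacity zero.*

(c) *Suppose that the lengths converge, as they do in either case of* (b). *If $\lambda_*$ is isolated in $S$, then $\mu(x_n)-\lambda_*$ tends to zero at least geometrically. If it is not isolated, the ratio of successive values of $\mu(x_n)-\lambda_*$ tends to $1$. In that case* (14), *and also* (15) *when $y\ne0$, hold for the operator $A-\lambda_*$ with a constant*

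$$\tau\ge\frac{2(s-1)^2}{\ell}.$$

*If $S$ is an interval, then also $\tau\le4(s-1)^2/\ell$.*

(d) *For every $s\ge3$ there are a compact $A$ and a vector $x_0$ for which the lengths diverge, and $\mu(x_n)$ tends to $\lambda_*$ geometrically although $\lambda_*$ is not isolated in $S$.*

*Proof.* Part (d) is Theorem 3. For the other parts we may take $\lambda_*=0$ and $\ell=1$.

If $y\ne0$, Lemma 5 gives the convergence, and (10) with $n=0$ gives the bound. Conversely, suppose $x_n\to x$. Then $|x|\ge|x_0|$, and $(x,Ax)=0$ by Lemma 4. So $x$ is a non-null element of $L^2(\sigma)$ annihilated by $\lambda$, whence $|y|^2=\sigma(\{0\})>0$.

By (1), $|x_1|$ equals the bound when $S$ has exactly $s$ points. Move a small amount of mass from one of the positive points to a new positive point. This preserves $|x_0|$ and $|y|$, and changes $|x_1|$ by an arbitrarily small amount. Since $|x_\infty|\ge|x_1|$, the bound cannot be lowered. This proves (a).

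Part (b) follows from Lemmas 5 and 6. The non-isolated case of (c) is Theorem 2. In the isolated case, let $\lambda_2$ be the least positive point of $S$. Then $A(A-\lambda_2)\ge0$, so $t_n^2\ge\mu_n(\lambda_2-\mu_n)$. By (3),

$$\mu_{n+1}\le(1-\lambda_2+\mu_n)\,\mu_n ,$$

and Lemma 4 completes the proof.

The second hypothesis in (b) holds, for example, whenever $\sigma$ has a non-zero absolutely continuous part. To illustrate (c), suppose that the lengths converge and that

$$\sigma\bigl((\lambda_*,\lambda_*+\eta]\bigr)\sim C\eta^\alpha\qquad(\eta\to0),$$

with $C,\alpha>0$. Integration by parts gives, for $j=0,1$,

$$\int_{\lambda>\lambda_*}(\lambda-\lambda_*)^je^{-2\theta(\lambda-\lambda_*)}\,d\sigma\sim\frac{C\alpha\,\Gamma(\alpha+j)}{(2\theta)^{\alpha+j}}\qquad(\theta\to\infty).$$

Letting $\varepsilon\to0$ in (14) and (15), we obtain

$$\mu(x_n)-\lambda_*\sim\frac{\alpha}{2\tau n}\quad(y=0),\qquad\qquad \frac{|x_n-x_\infty|^2}{|x_\infty|^2}\sim\frac{C\,\Gamma(\alpha+1)}{|y|^2\,(2\tau n)^{\alpha}}\quad(y\ne0).$$
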